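# THE GROWTH THRESHOLD FOR THE VANISHING DISCOUNT LIMIT IN CONVEX STOCHASTIC FLUID PROGRAMS ON $\mathbb R^K$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic fluid programs on $\mathbb R^K$. A finite Markov chain modulates a drift which is affine in the control, and the cost rate is convex and coercive. Under Sennott-type bounds, Bäuerle (2001) solved the average cost problem by extracting a convergent sequence of discounted relative value functions. We ask whether the whole family converges under these bounds. If the cost rate grows subexponentially, we prove that $V^\beta-\rho/\beta$ converges locally uniformly, in every dimension and without strict convexity or smoothness. Exponential growth cannot be allowed. For every $\gamma>0$ we construct a three-product manufacturing system with cost rate $O(e^{\gamma|y|})$ which satisfies all the other assumptions and whose relative value functions oscillate like $\cos(\log\beta+\text{const})$.

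**Key words:** Stochastic fluid programs; Average cost; Vanishing discount limit; Relative value function; Supporting prices; Counterexample; Manufacturing system

## 1 Introduction

In a *stochastic fluid program* a vector $Y_t$ of inventories or buffer contents moves with velocity $b^{Z_t}(u_t)$. The *environment process* $(Z_t)$ is a finite Markov chain, $u_t$ is the control, and cost accrues at a convex rate $c$. The standard example is a machine with random capacity which serves a constant demand for several products (Sethi et al. (1997, 1998)). Let $V^\beta$ be the minimal cost at interest rate $\beta$ and let $h^\beta=V^\beta-V^\beta(\xi)$ for a fixed state $\xi$. Bäuerle (2001) showed that Sennott-type bounds and convexity make $(h^\beta)$ relatively compact, and obtained a solution of the average cost optimality equation as a limit along a sequence. This equation can have many solutions, so different sequences might select different ones.

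The same question is well studied for Hamilton-Jacobi equations. On compact manifolds, the whole family converges for convex coercive Hamiltonians (Davini et al. (2016)). This extends to weakly coupled systems, which correspond to Markov modulation (Davini/Zavidovique (2017), Ishii (2019)). It can fail for nonconvex Hamiltonians (Ziliotto (2019)). On Euclidean space there are results for a single equation, under a localization condition (Ishii/Siconolfi (2019), Tu/Zhang (2025)) or for local perturbations of periodic data (Davini (2026)). Feinberg/Liang (2017) prove convergence for a one-dimensional inventory model and also give a Markov decision process in which it fails. These results do not cover fluid programs. Here the environment can force arbitrarily long excursions under every control, and the limit depends on what such excursions cost.

We show that on $\mathbb R^K$, for coercive costs and under Bäuerle's assumptions, the dividing line is exponential growth. For subexponential cost rates, $V^\beta-\rho/\beta$ converges (Theorem 6). For exponentially growing cost rates even $h^\beta$ can oscillate, already with three products and two environment states (Theorem 9).

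Several ingredients are borrowed. The last step in the proof of Theorem 6 is the occupation measure argument of Davini et al. (2016). The prices in Lemma 3 follow an idea from growth theory (Weitzman (1973), Zilcha (1976)), and Lemma 1 is a drift argument in the style of Hajek (1982). Log-periodic densities are a classical source of examples in Tauberian theory. The new parts are the contraction estimate for the prices (Lemma 4) and the embedding of an oscillating quantity into a jointly convex program (Lemma 8).

Section 2 contains the model and the assumptions. In Section 3 we prove convergence, and in Section 4 we construct the example. Section 5 applies both results to manufacturing systems.

## 2 Definition of the Vanishing Discount Problem

Let $(Z_t)$ be an irreducible Markov chain on a finite set $Z$, with generator $Q$ and stationary distribution $\nu$. It is uniformized at some rate $q$, and $(\mathcal F_t)$ is the resulting filtration. The letter $C$ denotes positive constants which may change from line to line. We will often use

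$$|P(Z_t=z\mid\mathcal F_s)-\nu_z|\le Ce^{-(t-s)/C},\qquad s\le t. \tag{1}$$

States are written $x=(y,z)\in E=\mathbb R^K\times Z$. A *control* is a progressively measurable process $(u_t)$ with values in $U\subset\mathbb R^N$. It generates

$$Y_t=y+\int_0^tb^{Z_s}(u_s)\,ds,\qquad X_t=(Y_t,Z_t),\qquad c_t=c(X_t,u_t).$$

For a second control we write $Y',X',c'$. Fix $\xi\in E$ and put

$$V^\beta(x)=\inf_u\mathbb E_x\int_0^\infty e^{-\beta t}c_t\,dt,\qquad h^\beta=V^\beta-V^\beta(\xi),\qquad\rho(\beta)=\beta V^\beta(\xi).$$

The following are Assumptions 1–3 of Bäuerle (2001) for the state space $\mathbb R^K$.

**Assumption 1:** $U$ is compact and convex, and each $b^z$ is affine. The function $c\ge0$ is continuous and convex in $(y,u)$. All $V^\beta$ are finite.

**Assumption 2:**

(i) Some policy has finite average cost $\limsup_{t\to\infty}\frac1t\mathbb E_x\int_0^tc_s\,ds$ for all $x$.

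(ii) There are $L\in\mathbb R$ and an upper semicontinuous $M:E\to\mathbb R_+$ such that $L\le h^\beta\le M$ for all small $\beta$. At the first jump time of the uniformized chain, $M(X_t)$ is integrable for every initial state and control.

**Assumption 3:** $c(y,z,u)\ge k_1|y|-k_2$ for constants $k_1>0$ and $k_2$.

Under Assumption 1 the discounted optimality equation holds and a stationary optimal policy exists. In particular, our $V^\beta$ equals the value over the Markov policies used by Bäuerle. Under Assumptions 1 and 2, her Lemmas 2 and 3 give the following facts. The number

$$\rho:=\limsup_{\beta\downarrow0}\rho(\beta)$$

is finite and is a lower bound for the average cost. The functions $h^\beta$ are convex in $y$. Every sequence $\beta_k\downarrow0$ has a subsequence along which they converge locally uniformly. Note also that $\limsup_{\beta\downarrow0}\beta V^\beta(x)=\rho$ for every $x$.

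**Definition 1:**

a) A function $h$ is a *limit function* if, up to an additive constant, it is the locally uniform limit of $h^{\beta_k}$ for a sequence $\beta_k\downarrow0$ with $\rho(\beta_k)\to\rho$.

b) A function is *subexponential* if for every $\gamma>0$ its modulus is at most $C_\gamma e^{\gamma|y|}$.

Finally, we fix $B\ge1$ with $|b^z(u)|\le B$ for all $z$ and $u$.

## 3 Convergence under Subexponential Growth

Throughout this section Assumptions 1–3 hold and $c$ is subexponential. We need five lemmas. The first says that centred noise and small impulses can be absorbed by a control.

**Lemma 1:** There is an $\varepsilon>0$ with the following property. Let $g:\mathbb R_+\times Z\to\mathbb R^K$ be measurable with $|g|\le A$ and $\sum_z\nu_zg(t,z)=0$. Let $j_0,j_1,\dots$ be random vectors, with $j_n$ being $\mathcal F_n$-measurable and $|j_n|\le\varepsilon$. Then there is a control $u^0$ such that

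$$e_t=\int_0^t\big(g(s,Z_s)+b^{Z_s}(u^0_s)\big)\,ds+\sum_{n<t}j_n$$

satisfies $\sup_t\mathbb E\exp(a|e_t|)\le C$. The constants $a,C>0$ depend only on $A$ and the model.

*Proof:* We first show that $0$ is an interior point of $\bar B=\sum_z\nu_zb^z(U)$. Otherwise there is a unit vector $d$ with $\sum_z\nu_z\min_ud\cdot b^z(u)\ge0$. By (1), every control then satisfies $\mathbb E\,d\cdot Y_t\ge d\cdot y-C$. Assumption 3 gives $\rho\ge k_1(d\cdot y-C)-k_2$ for all $y$, which is impossible.

Choose $\varepsilon$ such that $\bar B$ contains the closed ball of radius $3\varepsilon$. Divide time into blocks of integer length $m$. If a block starts at the value $e$, use the action $u_z$ in environment $z$. Here the $u_z$ are chosen measurably in $e$ with

$$\sum_z\nu_zb^z(u_z)=-3\varepsilon e/|e|\qquad(0/0:=0).$$

The increment over the block consists of $-3\varepsilon m\,e/|e|$, impulses of total size at most $\varepsilon m$, and the integral of a bounded $\nu$-centred function. By (1), this integral has conditional second moment at most $Cm$. For large $m$ and $|e|\ge3\varepsilon m$, the expected norm therefore drops by at least $\varepsilon m$.

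The increments are bounded. Hence for every sufficiently small $a>0$,

$$\mathbb E\big[\exp(a|e_{(k+1)m}|)\mid\mathcal F_{km}\big]\le(1-a\varepsilon m/2)\exp(a|e_{km}|)\quad\text{on }\{|e_{km}|\ge3\varepsilon m\}. \tag{2}$$

On the complementary event the left-hand side is bounded. Iteration gives the assertion. □

**Lemma 2:** Let $h$ be a limit function.

a) The process $h(X_t)+\int_0^t(c_s-\rho)\,ds$ is a submartingale under every control. For each initial state it is a martingale under some control, which we call *calibrated*.

b) We have $h(y,z)\ge|y|^2/C-C$. The function $h$ and its subgradients in $y$ are subexponential.

*Proof:* a) By the Bellman principle,

$$e^{-\beta t}h^\beta(X_t)+\int_0^te^{-\beta s}(c_s-\rho(\beta))\,ds$$

is a submartingale, and it is a martingale under an optimal control. Paths are bounded on bounded time intervals, so the first claim follows in the limit.

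Let $u$ be a weak limit point of the $\beta_k$-optimal controls in $L^2(e^{-t}dt\otimes P)$. The functional $\mathbb E[h(X_t)+\int_0^t(c_s-\rho)ds]$ is convex and strongly continuous in the control, hence weakly lower semicontinuous. Along the optimal controls it tends to $h(x)$. So it is at most $h(x)$ at $u$, for every $t$. Therefore $u$ is calibrated.

b) Follow a calibrated control up to time $|y|/(2B)$. Assumption 3 and $\inf h>-\infty$ give the lower bound.

For the upper bound start at $y$ and use the block control of Lemma 1 with $g=0$ and $j_n=0$. Stop when $|Y_{km}|<3\varepsilon m$. By (2), the expected cost up to this time is at most $C_ae^{a|y|}$ for every small $a>0$. Continuing optimally gives

$$h^\beta(y,z)\le C_ae^{a|y|}+\max\{M(y',z'):|y'|\le3\varepsilon m,\ z'\in Z\}.$$

Thus $h$ is subexponential. A subgradient at $y$ is bounded by the oscillation of $h(\cdot,z)$ on the unit ball around $y$. □

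A calibrated control has average cost at most $\rho$, so $\rho$ is the minimal average cost.

For the next three lemmas fix a limit function $h$, an initial state, a calibrated process $X$ and a step size $\Delta>0$. An integer index $n$ refers to time $n\Delta$. Constants may depend on these data. In the proofs we take $\Delta=1$, which is a change of the time unit.

**Lemma 3:** (*Supporting prices*) There are $\mathcal F_n$-measurable $p_n\in\partial_yh(X_n)$ such that the affine functions

$$\ell_n(y)=h(X_n)+p_n\cdot(y-Y_n)$$

have the following property. For every bounded $\mathcal F_n$-measurable starting point $Y'_n$ and every control on the next step,

$$\ell_n(Y'_n)\le\mathbb E\Big[\int_{n\Delta}^{(n+1)\Delta}(c'_t-\rho)\,dt+\ell_{n+1}(Y'_{n+1})\ \Big|\ \mathcal F_n\Big]. \tag{3}$$

*Proof:* Choose any subgradient $p_0$, and suppose that $p_n$ is given. The set $\mathcal P$ of $\mathcal F_{n+1}$-measurable selections of $\partial_yh(X_{n+1})$ is convex and weakly compact in $L^2$. For a competitor $a=(Y'_n,u')$ and $p\in\mathcal P$ put

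$$\Phi(a,p)=\mathbb E\Big[\int_n^{n+1}(c'_t-\rho)dt+h(X_{n+1})+p\cdot(Y'_{n+1}-Y_{n+1})-\ell_n(Y'_n)\Big].$$

This is convex in $a$, and affine and weakly continuous in $p$.

Mix $a$ with the calibrated pair $(Y_n,u)$, giving weight $\theta$ to $a$. By Lemma 2 a) and $\ell_n\le h(\cdot,Z_n)$, the function

$$\theta\mapsto\mathbb E\Big[\int_n^{n+1}(c^\theta_t-\rho)dt+h(X^\theta_{n+1})-\ell_n(Y^\theta_n)\Big]$$

is nonnegative and vanishes at $0$. Its right derivative at $0$ is at most $\max_p\Phi(a,p)$. This follows from the convexity of $c$ and the formula for directional derivatives as maxima over subgradients.

Hence $\inf_a\max_p\Phi\ge0$. By the minimax theorem of Fan (1953), infimum and maximum may be interchanged. We obtain $p_{n+1}$ with $\Phi(a,p_{n+1})\ge0$ for all $a$. To get (3), use $a$ on an arbitrary event of $\mathcal F_n$ and the calibrated pair on its complement. □

Since $p_n\cdot Y_n\ge h(X_n)-h(0,Z_n)$, we can fix $k_0\ge0$ such that

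$$D_n:=p_n\cdot Y_n+k_0\ge1+|Y_n|^2/C. \tag{4}$$

The next lemma is the main estimate. If $\mathbb ED_n$ decayed slowly, the suitably normalized mean price would have to take a new value on each of many time scales. In finite dimension there is no room for this.

**Lemma 4:** Let $\Lambda=2^J$ with $J$ sufficiently large. There are $R_0$ and $C$ with the following property. Let $\tau$ be a finite integer stopping time, and let $R\ge\max(R_0,|Y_\tau|)$ be an $\mathcal F_\tau$-measurable integer. Then there is an $\mathcal F_\tau$-measurable integer $n\in[\Lambda R,2\Lambda R)$ with

$$\mathbb E[D_{\tau+n}\mid\mathcal F_\tau]\le2\Lambda^{-4}D_\tau+CR,\qquad\mathbb E\Big[\sum_{i<n}|p_{\tau+i}|\ \Big|\ \mathcal F_\tau\Big]\le C(D_\tau+R).$$

*Proof:* We work conditionally on $\mathcal F_\tau$ and write $0$ for $\tau$. All objects below depend measurably on the conditioning. Put

$$T=2\Lambda R,\qquad\eta=\varepsilon/96,\qquad\delta=\Lambda^{-4}/16,$$

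$$P_n=\mathbb E|p_n|,\quad\bar p_n=\mathbb Ep_n,\quad\bar y_t=\mathbb EY_t,\quad d_n=\mathbb E[p_n\cdot Y_n],\quad H_n=\mathbb Eh(X_n).$$

Constants $C$ may depend on $\Lambda$, but not on $R$ or the starting data.

For $n\le T$ we have $|Y_n|\le CR$. By Lemma 2 b), $|p_n|$ and $|h(X_n)|$ are therefore at most $e^{o(R)}$. Let $e$ be a random vector with $\mathbb E\exp(a|e|)\le C$. Splitting according to whether $|e|\le\eta R$, we get for large $R$

$$\mathbb E\,|p_n||e|\le\eta RP_n+1. \tag{5}$$

*Step 1: a competitor near the origin.* Apply Lemma 1 with $g=0$ and $j_n=\varepsilon p_n/|p_n|$. The expected cost rate along $e_t$ is bounded, and so is $\mathbb Eh(e_n,Z_n)$. Inequality (3) with $Y'_n=e_n+j_n$ gives

$$\mathbb E\ell_n(e_n)+\varepsilon P_n\le\mathbb E\ell_{n+1}(e_{n+1})+C.$$

Also $H_{n+1}\le H_n+\rho$, because $X$ is calibrated and $c\ge0$. Hence

$$A_n:=H_n-\mathbb E\ell_n(e_n)=d_n-\mathbb E[p_n\cdot e_n]$$

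satisfies $A_n\ge-C_0$ and $A_{n+1}+\varepsilon P_n\le A_n+C_0$ for some constant $C_0$. Put $a_n=A_n+C_0(T+1-n)$. Using (5), we obtain for indices up to $T$

$$0\le a_{n+1}\le a_n-\varepsilon P_n,\qquad a_0\le D_0+CR,\qquad|a_n-d_n|\le\eta RP_n+CR. \tag{6}$$

*Step 2: a competitor near the mean path.* For $t>0$ let

$$\hat y(t,z)=\mathbb E[Y_t\mid Z_t=z],\qquad\hat u(t,z)=\mathbb E[u_t\mid Z_t=z].$$

By (1), the covariance of $b^{Z_s}(u_s)$ and $1_{\{Z_t=z\}}$ is at most $Ce^{-(t-s)/C}$ in norm. For $t\ge1$ we have $P(Z_t=z)\ge1/C$. Integration over $s$ gives

$$|\hat y(t,z)-\bar y_t|\le C, \tag{7}$$

and for $t\le1$ this is trivial. Let $v_t=\sum_z\nu_zb^z(\hat u(t,z))$. Again by (1), $|Y_0+\int_0^tv_s\,ds-\bar y_t|\le C$.

Apply Lemma 1 with $j_n=0$ and $g(t,z)=\frac{1-\delta}{\delta}\big(b^z(\hat u(t,z))-v_t\big)$. Start at $(1-\delta)Y_0$ and use the control $(1-\delta)\hat u(t,Z_t)+\delta u^0_t$. Then

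$$Y'_t=(1-\delta)\Big(Y_0+\int_0^tv_s\,ds\Big)+\delta e_t=(1-\delta)\hat y(t,Z_t)+\delta\tilde e_t,$$

where $|\tilde e_t-e_t|\le C$. Convexity and Jensen's inequality give

$$\mathbb Ec'_t\le(1-\delta)\mathbb Ec_t+\delta\,\mathbb Ec(\tilde e_t,Z_t,u^0_t)\le\mathbb Ec_t+C.$$

Sum (3) over the first $n$ steps and use $\mathbb E\int_0^n(c_t-\rho)dt=H_0-H_n$. The result is

$$H_0-\delta\,p_0\cdot Y_0\le H_0-d_n+\mathbb E[p_n\cdot Y'_n]+Cn.$$

With (5) and (7) this yields

$$d_n\le(1-\delta)\,\bar p_n\cdot\bar y_n+\eta RP_n+\delta D_0+CR,\qquad1\le n\le T. \tag{8}$$

*Step 3: old prices at later positions.* Let $R\le m<n\le T$. We have $\ell_m\le h(\cdot,Z_m)$. Together with (7) and Jensen's inequality this gives

$$H_m-d_m+\bar p_m\cdot\bar y_n-CP_m\le\mathbb E\ell_m(\hat y(n,Z_m))\le\sum_zP(Z_m=z)\,\mathbb E[h(X_n)\mid Z_n=z].$$

The laws of $Z_m$ and $Z_n$ differ by at most $Ce^{-R/C}$. For large $R$ the right-hand side is therefore at most $H_n+1\le H_m+CR$. Thus

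$$\bar p_m\cdot\bar y_n\le d_m+\eta RP_m+CR. \tag{9}$$

*Step 4: counting scales.* Let $C^*$ be the largest constant in (6), (8) and (9). Put $F=\Lambda^{-4}D_0+16C^*R$. Then $a_0\le\Lambda^4F$ and $\delta D_0+C^*R=F/16$. We claim that $a_{\Lambda R}<F$.

Suppose not. Then $a_n\ge F$ for $n\le\Lambda R$, and (6) gives

$$\sum_{n<\Lambda R}\varepsilon P_n/a_n\le\log(a_0/a_{\Lambda R})\le3J.$$

At least half of the $J$ blocks $[2^jR,2^{j+1}R)$, $0\le j<J$, contribute at most $6$ to this sum. Each such block contains an index $n$ with $nP_n\le12a_n/\varepsilon$. Keep one such index from every fourth of these blocks. We obtain at least $J/8$ indices, and any two of them, $m<n$, satisfy $n\ge8m$.

At these indices $\eta RP_n\le a_n/8$. Hence (6), (8) and (9) imply

$$\bar p_n\cdot\bar y_n\ge a_n/2,\qquad\bar p_m\cdot\bar y_n\le2a_m.$$

The vectors $\zeta_n=n\bar p_n/a_n$ therefore satisfy

$$|\zeta_n|\le\frac{12}{\varepsilon},\qquad(\zeta_n-\zeta_m)\cdot\frac{\bar y_n}{n}\ge\frac12-\frac{2m}{n}\ge\frac14.$$

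Since $|\bar y_n|\le2Bn$, their mutual distances are at least $1/(8B)$. The number of such vectors is bounded in terms of $K$, $B$ and $\varepsilon$ alone. For large $J$ this is a contradiction, and the claim follows.

By (6) there is now an $n\in[\Lambda R,2\Lambda R)$ with $P_n\le F/(\varepsilon\Lambda R)$. For this $n$ we get $d_n\le2F$, which is the first assertion. The second follows from $\varepsilon\sum_{i<T}P_i\le a_0$. □

**Lemma 5:** There is a constant $C$ such that for every controlled process $Y'$, all $\alpha\in(0,1)$ and all $r>0$,

$$\sum_{n\ge0}\alpha^n\,\mathbb E\big[|p_n|(|Y'_n|-2r)^+\big]\le C\sum_{n\ge0}\alpha^n\,\mathbb E\big[(|Y'_n|-r)^++1/r\big].$$

*Proof:* Take $\Lambda$ in Lemma 4 so large that $3\Lambda^{-4}(4B\Lambda)^2<1$. By (4) we can enlarge $R_0$ to an integer $R_0\ge|Y_0|$ such that $C\lceil|Y_n|\rceil\le\Lambda^{-4}D_n$ whenever $|Y_n|>R_0$.

Put $\tau_0=0$ and $R^{(k)}=\max(R_0,\lceil|Y_{\tau_k}|\rceil)$. Let $\tau_{k+1}-\tau_k$ be the integer provided by Lemma 4. Then $R^{(k+1)}\le4B\Lambda R^{(k)}$. Call $k$ a *return* if $|Y_{\tau_k}|\le R_0$. In particular, $0$ is a return.

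Suppose that $k$ is a return, and let $\Omega_i$ be the event that none of $k+1,\dots,k+i$ is one. Since $D_{\tau_k}$ is bounded, Lemma 4 gives by induction

$$\mathbb E[D_{\tau_{k+i}}1_{\Omega_i}\mid\mathcal F_{\tau_k}]\le C(3\Lambda^{-4})^i.$$

Moreover, $\tau_{k+i+1}-\tau_k\le C(4B\Lambda)^i$. Let $\tau^*$ be the time of the next return. The second inequality of Lemma 4 yields

$$\mathbb E\Big[\sum_{\tau_k\le n<\tau^*}|p_n|(1+n-\tau_k)^2\ \Big|\ \mathcal F_{\tau_k}\Big]\le C\sum_{i\ge0}(3\Lambda^{-4})^i(4B\Lambda)^{2i}\le C.$$

For $n\ge\tau_k$ we have $\alpha^n\le\alpha^{\tau_k}$ and

$$(|Y'_n|-2r)^+\le(|Y'_{\tau_k}|-r)^++B^2(n-\tau_k)^2/r.$$

Now sum over all returns. Their times are distinct integers, so the assertion follows. □

We can now prove the first main result.

**Theorem 6:** (*Convergence*) Suppose that Assumptions 1–3 hold and that $c$ is subexponential. Then $V^\beta-\rho/\beta$ converges locally uniformly on $\mathbb R^K\times Z$ as $\beta\downarrow0$. In particular, the whole family $h^\beta$ converges.

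*Proof:* Write $\tilde V^\beta=V^\beta-\rho/\beta$. Fix $x$ and $\Delta$, and let $X^\beta$ be a $\beta$-optimal process starting at $x$. Put $\alpha=e^{-\beta\Delta}$ and

$$\mu^\beta=(1-\alpha)\sum_{n\ge0}\alpha^nP(X^\beta_n\in\cdot\,).$$

*Step 1: uniform integrability.* For $\beta'>\beta$ we have $\mathbb EV^{\beta'}(X^\beta_n)\le\mathbb E\int_{n\Delta}^\infty e^{-\beta'(t-n\Delta)}c^\beta_t\,dt$. Summing over $n$ gives

$$\int V^{\beta'}d\mu^\beta\le\beta V^\beta(x)\Big(\Delta+\frac1{\beta'-\beta}\Big).$$

Consequently, for each fixed $\beta'$,

$$\limsup_{\beta\downarrow0}\int\tilde V^{\beta'}d\mu^\beta\le\rho\Delta. \tag{10}$$

For small $\beta'$ the function $\beta'(h^{\beta'}-L)$ is nonnegative. By Assumption 3 and the speed bound, it is at least $k_1|y|/2$ for large $|y|$. By (10), the upper limit of its $\mu^\beta$-integral is at most $\rho-\rho(\beta')+\beta'(\rho\Delta-L)$. This bound can be made arbitrarily small by the choice of $\beta'$. Hence

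$$\lim_{r\to\infty}\limsup_{\beta\downarrow0}\int_{|y|>r}|y|\,d\mu^\beta=0. \tag{11}$$

*Step 2: a lower bound.* Let $h$ be any limit function, and take the prices of a calibrated process starting at $x$. Apply (3) to $X^\beta$, multiply by $\alpha^{n+1}$ and sum over $n$. The series converge by Lemma 2 b). Since $c\ge0$ and $\alpha\Delta/(1-\alpha)\ge1/\beta-\Delta$, we get

$$\tilde V^\beta(x)\ge h(x)-\rho\Delta-(1-\alpha)\sum_{n\ge0}\alpha^n\,\mathbb E\ell_n(Y^\beta_n).$$

Let $\Pi$ be the projection onto the ball of radius $2r$, and put $h_r(y,z)=h(\Pi y,z)$. This function is bounded and continuous. For large $r$, convexity and Lemma 2 b) give $h_r\le h$. Furthermore,

$$\ell_n(y)\le h_r(y,Z_n)+|p_n|(|y|-2r)^+.$$

Lemma 5 now yields

$$\tilde V^\beta(x)\ge h(x)-\rho\Delta-\int h_r\,d\mu^\beta-C\int\big((|y|-r)^++1/r\big)\,d\mu^\beta. \tag{12}$$

*Step 3: compactness.* By (11) and (12), $\tilde V^\beta(\xi)$ is bounded below as $\beta\downarrow0$. A calibrated control satisfies $\mathbb E\int_0^t(c_s-\rho)ds\le h(x)-\inf h$ for all $t$. Integration by parts gives $\tilde V^\beta\le h-\inf h$.

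So $\tilde V^\beta(\xi)$ is bounded and $\rho(\beta)\to\rho$. For small $\beta$, the family $\tilde V^\beta=h^\beta+\tilde V^\beta(\xi)$ is relatively compact and uniformly bounded below. Each of its limit points is a limit function.

*Step 4: uniqueness of the limit point.* Let $h=\lim_k\tilde V^{\beta_k}$. Let $\mu$ be any weak limit point of $\mu^\beta$ as $\beta\downarrow0$. By (10), $\int\tilde V^{\beta_k}d\mu\le\rho\Delta$, and Fatou's lemma gives $\int h\,d\mu\le\rho\Delta$. The measures are tight by (11). Therefore $\limsup_\beta\int h_r\,d\mu^\beta\le\rho\Delta$ for large $r$.

Insert this into (12) and let $r\to\infty$. We obtain

$$\liminf_{\beta\downarrow0}\tilde V^\beta(x)\ge h(x)-2\rho\Delta.$$

Since $x$ and $\Delta$ are arbitrary, every limit point lies below every other one. Hence there is only one. □

## 4 An Example with Exponential Growth

We build a convex program which contains a family of copies of one fluid queue, indexed by $\theta\in[-1,1]$. All copies are optimal for every $\beta\in(0,1]$, and the differences between their discounted costs oscillate. To make this compatible with convexity, the copies are placed on a ruled surface which turns along a logarithmic spiral.

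**A) The dynamics**

Let $Z=\{+,-\}$, with both transition rates equal to $1$. There are three products, and

$$U=\{u\in[0,1]^3:u_1+u_2+u_3\le1\},\qquad b^z(u)=\lambda(z)u-(3,3,3),$$

where $\lambda(+)=8$ and $\lambda(-)=11$. We use the linear coordinates $y=(s,w)\in\mathbb R\times\mathbb C$ given by

$$s=-(y_1+y_2+y_3),\qquad w=y_1+e^{2\pi i/3}y_2+e^{4\pi i/3}y_3.$$

Norms refer to these coordinates, and a dot denotes the real inner product on $\mathbb C=\mathbb R^2$.

At total production rate $P$, the velocity $v=(v_s,v_w)$ has $v_s=9-P$, and $v_w$ ranges over a centred triangle of inradius $P/2$. With $m_+=1$ and $m_-=-2$ we therefore have

$$\{m_z\le v_s\le1,\ |v_w|\le4\}\subset b^z(U)\subset\{v_s\ge m_z\}. \tag{13}$$

We will define the cost as a function of $v=b^z(u)$.

Let $\sigma_t\in[1,\infty)$ be the fluid queue with velocity $m(\sigma,z)=m_z$, except that $m(1,-)=0$. Its generator is $\mathcal G=m(\sigma,z)\partial_\sigma+Q$. Put

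$$\Gamma(\sigma)=\sigma^{1+i},\qquad y^\theta(\sigma)=(\sigma,\theta\Gamma(\sigma)),\qquad|\theta|\le1.$$

Since $|\Gamma'|=\sqrt2$, each $y^\theta(\sigma_t)$ is an admissible trajectory by (13).

**B) Two cost functions for the queue**

Let $0<\beta\le1$ and $\mathcal L=\beta-m_z\partial_\sigma-Q$. In this section primes denote derivatives in $\sigma$. For $r>0$ define

$$\chi(r)=\frac{1/r-r}{3},\qquad\kappa(r)=1-\frac{2r+1/r}{3},$$

$$f_r(\sigma,+)=e^{\chi(r)(\sigma-1)},\qquad f_r(\sigma,-)=re^{\chi(r)(\sigma-1)}.$$

Direct computation gives $\mathcal Lf_r=(\beta+\kappa(r))f_r$.

The map $r\mapsto\kappa(r)$ takes $[1/2,2/3]$ onto $[0,1/18]$ with positive derivative. For $r$ in this interval write $g_\kappa=f_r/(1-r^2)$. Let $r_\beta>1$ solve $\kappa(r_\beta)=-\beta$, and put $\psi_\beta=f_{r_\beta}/(r_\beta^2-1)$. Then $\mathcal L\psi_\beta=0$ and

$$3(g_\kappa+\psi_\beta)'(\sigma,z)=\begin{cases}r^{-1}e^{\chi(r)(\sigma-1)}-r_\beta^{-1}e^{\chi(r_\beta)(\sigma-1)},&z=+,\\[2pt]e^{\chi(r)(\sigma-1)}-e^{\chi(r_\beta)(\sigma-1)},&z=-.\end{cases} \tag{14}$$

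Take the densities $a_0(\kappa)=1$ and $a_1(\kappa)=\sin\log(18\kappa)+\cos\log(18\kappa)$. For $j=0,1$ define

$$G_j=\int_0^{1/18}a_j(\kappa)\,\kappa\,g_\kappa\,d\kappa,\qquad W_j=\int_0^{1/18}a_j(\kappa)\frac{\kappa}{\kappa+\beta}(g_\kappa+\psi_\beta)\,d\kappa.$$

The functions $G_j$ do not depend on $\beta$. We have $\mathcal LW_j=G_j$ and $W_j'(1,-)=0$. Hence $(\beta-\mathcal G)W_j=G_j$ everywhere.

Let $\varepsilon>0$ now denote a small parameter. Put

$$G^\theta=G_0+\theta\varepsilon G_1,\qquad W^\theta=W_0+\theta\varepsilon W_1,\qquad p=\varepsilon(W_1E_0+W_1'E_1),$$

where $E_0=(1-i)\sigma^{i-1}$ and $E_1=i\sigma^i$. The pair $(E_0,E_1)$ is the basis dual to $(\Gamma,\Gamma')$, so

$$p\cdot\Gamma=\varepsilon W_1,\qquad p\cdot\Gamma'=\varepsilon W_1'. \tag{15}$$

Write $\omega(\sigma)=e^{\sigma/2}/\sigma^2$. Until $\varepsilon$ is fixed, constants are independent of $\beta$, $\sigma$, $\theta$ and $\varepsilon$.

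**Lemma 7:**

a) $G_0$, $G_0'$ and $G_0''$ lie between $\omega/C$ and $C\omega$. Moreover, $|G_1^{(k)}|\le2G_0^{(k)}$ for $k=0,1,2$.

b) We have $W_0\ge0$, and $W_0'$ is nondecreasing in $\sigma$. Moreover, $(\sigma-1)/C\le W_0'\le C\sigma\omega$ and $|W_1'|\le2W_0'$.

c) The quantities $\beta W_0(1,z)$, $W_0(1,+)-W_0(1,-)$ and $W_1(1,z)$ are bounded. There are constants $A_z$ such that, as $\beta\downarrow0$,

$$W_1(1,z)=A_z-\frac{\sqrt2\,\pi}{6\sinh\pi}\cos\Big(\log(18\beta)+\frac\pi4\Big)+o(1).$$

d) We have $|p|\le C\varepsilon(1+W_0')\le C\varepsilon\sigma\omega$ and $|\mathcal Lp|\le C\varepsilon\omega$.

*Proof:* On $[1/2,2/3]$ we have $\chi\ge5/18$ and $\kappa/C\le1/2-\chi\le C\kappa$. For $j=0,1$, the integral $\int_0^{1/18}\kappa^je^{\chi(\sigma-1)}d\kappa$ is therefore comparable to $e^{\sigma/2}\sigma^{-j-1}$. Since $|a_1|\le2$, part a) follows.

Because $\chi(r_\beta)<0$, the expressions in (14) are nondecreasing in $\sigma$. They lie between $\chi(r)(\sigma-1)$ and $2e^{\chi(r)(\sigma-1)}$. This gives b).

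For c) note that $r_\beta=1+3\beta+O(\beta^2)$. Thus $\psi_\beta(1,z)=1/(6\beta)+O(1)$, and the claims about $W_0$ follow. The primitive $\kappa\sin\log(18\kappa)$ of $a_1$ vanishes at both endpoints. Hence

$$W_1(1,z)=\int_0^{1/18}a_1\frac{\kappa}{\kappa+\beta}\,g_\kappa(1,z)\,d\kappa-\beta\psi_\beta(1,z)\,I,\qquad I=\int_0^{1/18}\frac{a_1(\kappa)}{\kappa+\beta}\,d\kappa.$$

The first term converges by dominated convergence. With $b=18\beta$, two integrations by parts give

$$I=\int_0^1\frac{t\sin\log t}{(t+b)^2}\,dt=-\frac1{(1+b)^2}+\operatorname{Re}\Big(b^i\int_0^{1/b}\frac{2t^{1+i}}{(1+t)^3}\,dt\Big).$$

The last integral tends to $(1+i)\pi/\sinh\pi$, by Euler's beta integral. This proves c).

Parts b) and c) imply $|W_1|\le C+2\sigma W_0'$. The first claim in d) follows. The second follows from

$$\mathcal Lp=\varepsilon\big(G_1E_0+G_1'E_1-m_z(W_1E_0'+W_1'E_1')\big),$$

since $|E_0'|\le C\sigma^{-2}$ and $|E_1'|\le C\sigma^{-1}$. □

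**C) The cost rate**

The intended tangent planes of $V^\beta$ are

$$\ell(\sigma,z;y)=W_0(\sigma,z)+W_0'(\sigma,z)(s-\sigma)+p(\sigma,z)\cdot w.$$

Let $\mathcal G$ act on $(\sigma,z)$ with $y$ fixed. Define

$$c_{\beta,\sigma}(y,z,v)=(\beta-\mathcal G)\ell(\sigma,z;y)-W_0'(\sigma,z)\,v_s-p(\sigma,z)\cdot v_w,$$

which is affine in $(y,v)$. Our cost rate is

$$c(y,z,v)=\max\Big\{\varepsilon|y|,\ \sup_{0<\beta\le1,\ \sigma\ge1}c_{\beta,\sigma}(y,z,v)\Big\}.$$

**Lemma 8:** For sufficiently small $\varepsilon$ the following holds.

a) The function $c(\cdot,z,\cdot)$ is convex and locally Lipschitz on $\mathbb R^3\times b^z(U)$, and $c\le Ce^{C|y|}$.

b) For all $\tau\ge1$, $|\theta|\le1$ and $z\in Z$,

$$c\big(y^\theta(\tau),\,z,\,m(\tau,z)(1,\theta\Gamma'(\tau))\big)\le G^\theta(\tau,z).$$

*Proof:* a) For $(\sigma,z)=(1,-)$ the coefficients of $c_{\beta,\sigma}$ are bounded uniformly in $\beta$. In all other cases

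$$c_{\beta,\sigma}=G_0+G_0'\,(s-\sigma)-W_0'\,(v_s-m_z)+\mathcal Lp\cdot w-p\cdot v_w.$$

The third term is nonpositive by (13). Lemma 7 gives

$$c_{\beta,\sigma}\le\omega(\sigma)\big(C(1+|y|)-\sigma/C+C\varepsilon\sigma\big).$$

For small $\varepsilon$, only $\sigma\le C(1+R)$ can therefore contribute to $c$ on $\{|y|\le R\}$. The corresponding affine functions have coefficients bounded by $Ce^{CR}$. This proves a).

b) For small $\varepsilon$ we have $\varepsilon|y^\theta(\tau)|\le G^\theta(\tau,z)$. It remains to bound the value $S$ of each $c_{\beta,\sigma}$ at the given point. Put $d=\tau-\sigma$ and

$$T_0=\Gamma(\tau)-\Gamma(\sigma)-\Gamma'(\sigma)d,\qquad T_1=\Gamma'(\tau)-\Gamma'(\sigma)-\Gamma''(\sigma)d.$$

By (15),

$$F(\sigma,\tau,z):=\ell(\sigma,z;y^\theta(\tau))=W^\theta(\sigma,z)+(W^\theta)'(\sigma,z)\,d+\theta\,p\cdot T_0.$$

By definition,

$$S=\big(\beta-Q-m(\sigma,z)\partial_\sigma-m(\tau,z)\partial_\tau\big)F.$$

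Let $S^\circ$ be the same expression with both velocities replaced by $m_z$. Since $(\partial_\sigma+\partial_\tau)T_0=T_1$, we have

$$S^\circ=G^\theta(\sigma,z)+(G^\theta)'(\sigma,z)\,d+\theta\,\mathcal Lp\cdot T_0-\theta m_z\,p\cdot T_1. \tag{16}$$

Write $d^*=\min(d^2,|d|)$. As $\Gamma'$ and $\Gamma''$ are bounded, $|T_0|\le Cd^*$. If $|d|\le\sigma/2$, Taylor's formula gives $|T_1|\le Cd^2/\sigma^2$. Otherwise $|d|>1/2$ and $|T_1|\le C|d|/\sigma$. In both cases $|T_1|\le Cd^*/\sigma$.

By Lemma 7 d), the last two terms in (16) are at most $C\varepsilon\omega(\sigma)d^*$. On the other hand, $(G^\theta)''\ge\omega/C$, and $\omega$ varies by a bounded factor on intervals of length one. Hence

$$G^\theta(\tau,z)-G^\theta(\sigma,z)-(G^\theta)'(\sigma,z)\,d\ge\omega(\sigma)d^*/C.$$

For small $\varepsilon$ we conclude that $S^\circ\le G^\theta(\tau,z)$. If $z=+$, or if $\sigma,\tau>1$, then $S=S^\circ$ and we are done. Two boundary cases remain.

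Suppose that $z=-$ and $\tau=1<\sigma$. Then $S=S^\circ-2\partial_\tau F$. By Lemma 7 b) and d),

$$\partial_\tau F=(W^\theta)'+\theta\,p\cdot(\Gamma'(1)-\Gamma'(\sigma))\ge\tfrac12W_0'-C\varepsilon(1+W_0')\min(1,\sigma-1)\ge0.$$

Thus $S\le S^\circ$.

Finally suppose that $z=-$ and $\sigma=1$. Then $d\ge0$ and $(W^\theta)'(1,-)=0$. Both $|T_0|$ and $|\Gamma'(\tau)-\Gamma'(1)|$ are at most $Cd$, and $|p(1,\pm)|\le C\varepsilon$. Therefore

$$S\le G^\theta(1,-)-(W^\theta)'(1,+)\,d+C\varepsilon d\le G^\theta(\tau,-).$$

The last step uses $(W^\theta)'\ge0$ and $(G^\theta)'\ge1/C$. □

**Theorem 9:** (*Oscillation*) For every $\gamma>0$ there is a manufacturing system with three products and two environment states which has the following properties.

a) Assumptions 1–3 hold when the uniformization rate is sufficiently large, and $c\le Ce^{\gamma|y|}$.

b) There are states $x_0,x_1$ and constants $A\in\mathbb R$ and $A'\ne0$ such that, as $\beta\downarrow0$,

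$$V^\beta(x_1)-V^\beta(x_0)=A+A'\cos\big(\log(18\beta)+\pi/4\big)+o(1).$$

Hence $h^\beta$ does not converge pointwise, whichever reference state is chosen.

*Proof:* Fix $\varepsilon$ as in Lemma 8. We first compute the value function on the ruled surface.

Since $W_0\ge0$, Dynkin's formula gives $\mathbb E\int_0^\infty e^{-\beta t}\omega(\sigma_t)dt<\infty$ for every $\beta\in(0,1]$. Let $Y$ be any controlled process. By Lemma 7, $|\ell(\sigma_t,Z_t;Y_t)|$ is at most $(1+t)^2\omega(\sigma_t)$ times a constant depending on $\beta$ and the initial data. Using the integrability at $\beta/2$, we find a sequence $t\to\infty$ along which

$$e^{-\beta t}\,\mathbb E|\ell(\sigma_t,Z_t;Y_t)|\to0.$$

Dynkin's formula also gives

$$\ell(\sigma_0,z;y)=\mathbb E\int_0^te^{-\beta r}c_{\beta,\sigma_r}(Y_r,Z_r,\dot Y_r)\,dr+e^{-\beta t}\,\mathbb E\ell(\sigma_t,Z_t;Y_t).$$

As $c_{\beta,\sigma}\le c$, it follows that

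$$V^\beta(y,z)\ge\ell(\sigma,z;y)\qquad\text{for all }\sigma\ge1. \tag{17}$$

Now take $Y_t=y^\theta(\sigma_t)$, so that $\ell(\sigma_t,Z_t;Y_t)=W^\theta(\sigma_t,Z_t)$. Since $(\beta-\mathcal G)W^\theta=G^\theta$, the same argument shows that $W^\theta$ is the expected discounted integral of $G^\theta$. By Lemma 8 b), this trajectory costs at most $W^\theta$. Together with (17) we obtain

$$V^\beta(y^\theta(\sigma),z)=W_0(\sigma,z)+\theta\varepsilon W_1(\sigma,z).$$

Take $x_0=(y^0(1),-)$ and $x_1=(y^1(1),-)$. Part b) follows from Lemma 7 c).

We turn to the assumptions, with $\xi=x_0$. Convexity, continuity and Assumption 3 hold by construction. Consider the following feedback rule. Off the half-line $\{w=0,\ s\ge1\}$ use the velocity $(1,-w/|w|)$, with $0/0=0$. On the half-line follow $y^0(\sigma_t)$. This is admissible by (13), and the half-line is reached by time $1+|y|$.

By Lemmas 7 and 8 a), the discounted cost of this rule is at most

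$$Ce^{C|y|}+\max_zW_0(1+2|y|,z)\le V^\beta(\xi)+M(x),\qquad M(x):=C'e^{C'|y|},$$

for a suitable $C'$. Hence $V^\beta$ is finite and $h^\beta\le M$. Since $\beta V^\beta(\xi)$ is bounded, the choice $\beta=1/t$ shows that the rule has finite average cost. The integrability condition on $M$ holds for large $q$, because velocities are bounded.

For the lower bound we use the argument of Sennott (1989), as in Lemma 7 of Bäuerle (2001). Inequality (17) with $\sigma=1$ gives $h^\beta\ge-C(1+|y|)$. Choose $R$ with $\varepsilon R\ge\sup_{\beta\le1}\beta V^\beta(\xi)$. Let $\tau$ be the first time at which an optimal process satisfies $|Y_t|\le R$. Then

$$V^\beta(x)\ge\mathbb E\Big[(1-e^{-\beta\tau})V^\beta(\xi)+e^{-\beta\tau}\big(V^\beta(\xi)-C(1+R)\big)\Big]\ge V^\beta(\xi)-C(1+R).$$

This proves Assumption 2.

So far we have $c\le Ce^{C|y|}$. Multiply all capacities and demand rates by a large number $n$, and replace the cost by $c(y/n,z,u)$. This only changes the unit of inventory, and it makes the exponent smaller than $\gamma$. □

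**Remark 1:** The formula for $W_0$ gives

$$V^\beta(x_0)=\frac1{108\,\beta}-\frac16\log\frac1\beta+O(1).$$

Thus $\rho(\beta)\to\rho=1/108$, while $V^\beta-\rho/\beta$ tends to $-\infty$. By Theorem 9 b), the example has a continuum of limit functions, no two of which differ by a constant.

## 5 Applications to Manufacturing Systems

Consider the $K$-product system with backlog, where $b^z(u)=\lambda(z)u-\mu$ and $U=\{u\in[0,1]^K:\sum_ju_j\le1\}$.

**Corollary 10:** Suppose that all demand rates $\mu_j$ are positive and that $\sum_z\nu_z\lambda(z)>\sum_j\mu_j$. Let $c\ge0$ be convex in $(y,u)$ and satisfy Assumption 3. Suppose also that, for some $k$,

$$|c(y,z,u)-c(y',z,u')|\le C(1+|y|^k+|y'|^k)(|y-y'|+|u-u'|). \tag{18}$$

Then there is a solution $h$ of the average cost optimality equation such that, locally uniformly,

$$V^\beta=\frac\rho\beta+h+o(1)\qquad\text{as }\beta\downarrow0.$$

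*Proof:* Under these hypotheses, Assumptions 1 and 2 are verified in Section 5 A of Bäuerle (2001), using Theorem 3 of Sethi et al. (1998). By (18) the cost grows polynomially, so Theorem 6 applies. The limit differs by a constant from the solution constructed in Theorem 4 of Bäuerle (2001). □

The system of Section 4 has mean capacity $9.5$ and total demand $9$. It satisfies every hypothesis of Corollary 10 except (18). By the proof of Lemma 8 a), it satisfies (18) with an exponential factor in place of the polynomial one. So the corollary cannot be extended to exponential factors.

**Remark 2:** Three cases are not decided here. They are exponential costs in dimension $K\le2$, a small exponent for fixed dynamics (the rates in Theorem 9 depend on $\gamma$), and the state space $\mathbb R^K_+$.

## References

Bäuerle N (2001) Convex stochastic fluid programs with average cost. *J. Math. Anal. Appl.* **259** 137-156.

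Davini A (2026) Vanishing discount selection for constant-sign local perturbations of periodic Hamiltonians. arXiv:2610.04149.

Davini A, Fathi A, Iturriaga R and Zavidovique M (2016) Convergence of the solutions of the discounted Hamilton-Jacobi equation. *Invent. Math.* **206** 29-55.

Davini A and Zavidovique M (2017) Convergence of the solutions of discounted Hamilton-Jacobi systems. arXiv:1702.07530.

Fan K (1953) Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39** 42-47.

Feinberg EA and Liang Y (2017) Stochastic setup-cost inventory model with backorders and quasiconvex cost functions. arXiv:1705.06814.

Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* **14** 502-525.

Ishii H (2019) The vanishing discount problem for monotone systems of Hamilton-Jacobi equations. Part 1: linear coupling. arXiv:1903.00244.

Ishii H and Siconolfi A (2019) The vanishing discount problem for Hamilton-Jacobi equations in the Euclidean space. arXiv:1908.00869.

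Sennott LI (1989) Average cost semi-Markov decision processes and the control of queueing systems. *Probab. Engineering and Inform. Sci.* **3** 247-272.

Sethi SP, Suo W, Taksar MI and Yan H (1998) Optimal production planning in a multi-product stochastic manufacturing system with long-run average cost. *Discrete Event Dynamic Systems* **8**.

Sethi SP, Suo W, Taksar MI and Zhang Q (1997) Optimal production planning in a stochastic manufacturing system with long-run average cost. *J. Optim. Theory Appl.* **92** 161-188.

Tu SNT and Zhang J (2025) Vanishing discount limits for first-order fully nonlinear Hamilton-Jacobi equations on noncompact domains. arXiv:2507.20472.

Weitzman ML (1973) Duality theory for infinite horizon convex models. *Management Sci.* **19** 783-789.

Zilcha I (1976) Characterization by prices of optimal programs under uncertainty. *J. Math. Econom.* **3** 173-183.

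Ziliotto B (2019) Convergence of the solutions of the discounted Hamilton-Jacobi equation: a counterexample. *J. Math. Pures Appl.* **128** 330-338.
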